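\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sdp}{\operatorname{sdp}}
\newcommand{\lp}{\operatorname{lp}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ssdp}{S_{\mathrm{SDP}}}
\newcommand{\Slp}{S_{\mathrm{LP}}}

\title{On the low-rank approach for constraint satisfaction:\\ worst-case landscape guarantees equal integrality gaps}
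\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constant-rank factorizations of semidefinite programs are known to have only good second-order critical points for a short list of problems, starting with synchronization and Max-Cut. We determine how far such guarantees extend in the worst case, for every constraint satisfaction problem of fixed alphabet and arity. At a rank polynomial in $1/\varepsilon$ and independent of the instance, every second-order critical point of a penalized Burer--Monteiro problem rounds as well as the integrality gap of the basic semidefinite relaxation allows, up to $\varepsilon$. Conversely, no smooth objective with one term per constraint has a better guarantee, in any dimension, when each variable is rounded from its own state. For satisfiable instances we obtain a dichotomy. If the problem has bounded width, there is a rank-three objective (rank two in the Boolean case), with parameters depending on $\varepsilon$, whose second-order critical points all round to assignments violating at most an $\varepsilon$ fraction of the constraints in expectation. Otherwise, for small $\varepsilon$, no dimension suffices. These results use no complexity assumption.
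\end{abstract}

\section{Introduction}

Many tasks in estimation and combinatorial optimization ask for labels that agree as much as possible with a list of local measurements. Synchronization over a finite group, Max-Cut, graph coloring and satisfiability all have this form, and are collectively called \emph{constraint satisfaction problems} (CSPs). Each of them has a standard relaxation as a semidefinite program, the \emph{basic SDP}. Raghavendra~\cite{Rag08} showed that this relaxation can be rounded up to its integrality gap and that, assuming the Unique Games Conjecture, doing better is NP-hard.

In practice, large SDPs are often solved following Burer and Monteiro~\cite{BM03,BMZ02}: one writes the matrix variable as $QQ^T$, where $Q$ has few columns, and runs a local method. Bandeira, Boumal and Voroninski~\cite{BBV16} gave the first explanation of why very few columns can be enough. For $\ZZ_2$ synchronization and community detection with a strong enough signal, they showed that at rank two all second-order critical points correlate with the truth, or even recover it. They suggested that this should extend to many other problems where semidefinite relaxations succeed.

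The extensions obtained since are of two kinds. Those for general SDPs need a rank of order the square root of the number of constraints~\cite{BVB16,BBJN18}, which is necessary for exact optimality~\cite{WW20}. Likewise, the gradient-based solver for general CSPs in~\cite{Yau24} has size polynomial in the instance. Results at constant rank concern particular families. Montanari~\cite{Mon16} and Mei et al.~\cite{MMMO17} showed that second-order critical points of rank $p$ are within $O(1/p)$ of optimal for Max-Cut and its orthogonal analogue. See~\cite{Sharp26} for sharp constants, and~\cite{Groth27} for a recent extension to a class including Max-$k$-Cut and the Lov\'asz theta function. Noiseless orthogonal synchronization has a benign landscape on every connected graph after a small increase in rank~\cite{MB24}, and rank two reaches the exact recovery thresholds of the original models~\cite{McR25}.

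This leaves two questions. For which problems can a constant rank replace the SDP? And could a better designed nonconvex objective \emph{outperform} the SDP? There is much freedom in the design, since one can change both the space in which a label is relaxed and the interaction between labels. This freedom is used in non-oblivious local search~\cite{KMSV98} and in oscillator heuristics for Max-Cut~\cite{Ste23}.

We answer both questions in the worst case, for every CSP of fixed alphabet and arity. The objectives we consider are sums of one smooth term per constraint, and each variable is rounded from its own state using shared randomness. Within this class, the best guarantee valid at all second-order critical points is exactly the integrality gap curve of the basic SDP, at every value of the optimum below one (Theorem~\ref{thm:equal}). A penalized Burer--Monteiro problem of rank $O(\varepsilon^{-4})$ comes within $\varepsilon$ of this curve. For generic objectives, the obstruction to doing better is a strict local maximum, so higher derivatives do not help. For first-order critical points the answer is the gap curve of the basic linear program.

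We then turn to satisfiable instances, the analogue of noiseless synchronization. Here the rank need not grow with the accuracy, although the other parameters of the objective do. Either rank three gives arbitrarily small error (rank two for Boolean problems), or no dimension does. The first case occurs exactly when the CSP has \emph{bounded width}, meaning that local consistency checking decides satisfiability (Theorem~\ref{thm:exact}).

Several ingredients come from earlier work. Averaging the second-order condition over directions built from an optimal solution is the method of~\cite{BBV16,Mon16,MMMO17}. Lemmas~\ref{lem:fold} and~\ref{lem:repair} are versions of the variable folding and smoothing arguments of Raghavendra and Steurer~\cite{RS09}. The rounding for satisfiable instances adapts that of Barto and Kozik~\cite{BK16} (see also~\cite{Bra22}) and relies on a theorem of Kozik~\cite{Koz21}. Instances built from local distributions were used by Yoshida~\cite{Yos11} to bound constant-time algorithms by the linear program. For the Max-Cut SDP itself, instances with a large cut and a badly rounded optimum appear in~\cite{Kar99,OW08}. The observation behind our converse is that the semidefinite constraint makes such a construction preserve second-order optimality, for all objectives at once.

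\subsection*{Notation}

We write $[q]=\{1,\dots,q\}$, $\Delta(A)$ for the probability distributions on a finite set $A$, $\mu(P)$ for the mean of a function $P$ under $\mu$, and $H(\mu)$ for the entropy. If $f$ is indexed by a finite set and $A$ is a subset, then $f(A)=\sum_{a\in A}f(a)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

\section{Constraint satisfaction and its relaxations}

Fix an alphabet size $q\ge2$, an arity $k\ge2$, and a finite set $\Gamma$ of payoffs $P\colon[q]^k\to[0,1]$, at least one of which attains the value $1$. An \emph{instance} $I$ has a finite set $V$ of variables and a finite list of constraints $C=(P;v_1,\dots,v_k)$. Here $P\in\Gamma$, the $v_i$ are distinct, and every variable occurs in some constraint. Constraints have positive weights summing to one, and $\EE_C$ denotes the weighted average. The goal is to compute
\[
\opt(I)=\max_{z\in[q]^V}\val_I(z),\qquad \val_I(z)=\EE_C\,P(z_{v_1},\dots,z_{v_k}).
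\]
For example, maximizing $x^TYx$ over $x\in\{\pm1\}^n$, as in $\ZZ_2$ synchronization, corresponds to $q=k=2$, the payoffs ``equal'' and ``different'', and weights proportional to $|Y_{ij}|$.

Encode $a\in[q]^k$ by its indicator vector $\chi(a)\in\{0,1\}^{kq}$. For $\mu\in\Delta([q]^k)$, let
\[
T\mu=\sum_a\mu_a\,\chi(a),\qquad G(\mu)=\sum_a\mu_a\,\chi(a)\chi(a)^T.
\]
For vectors and matrices indexed by $V\times[q]$, a subscript $C$ selects the blocks belonging to $v_1,\dots,v_k$. The basic SDP is
\begin{equation}\label{eq:sdp}
\begin{array}{rll}
\sdp(I)=&\max & \EE_C\,\mu_C(P)\\
&\text{s.t.}& \mu_C\in\Delta([q]^k),\quad w_C=T\mu_C,\quad X_C=G(\mu_C)\quad\text{for all }C,\\
&& X\succeq ww^T .
\end{array}
\end{equation}
Dropping $X$ gives the basic LP, with value $\lp(I)\ge\sdp(I)\ge\opt(I)$. The quality of these relaxations is described by their \emph{integrality gap curves}, defined for $c\le1$ by
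\[
\Ssdp(c)=\inf\{\opt(I):\sdp(I)\ge c\},\qquad \Slp(c)=\inf\{\opt(I):\lp(I)\ge c\}.
\]
Both are nondecreasing. Weighted disjoint unions of instances show that they are convex, hence continuous at every $c<1$. For Max-Cut, $\inf_{c>0}\Ssdp(c)/c$ is the Goemans--Williamson constant $0.878\ldots$~\cite{GW95,FS02}.

We compare these convex programs with the following class of nonconvex ones.

\begin{definition}\label{def:relax}
A \emph{smooth relaxation} consists of a smooth manifold $\MM$ without boundary and, for each $P\in\Gamma$, a $C^2$ \emph{coupling} $g_P\colon\MM^k\to\RR$ with compact superlevel sets. On the instance $I$ one maximizes
\[
F_I(y)=\EE_C\,g_P(y_{v_1},\dots,y_{v_k}),\qquad y\in\MM^V.
\]
A point is \emph{first-order critical} if $DF_I(y)=0$, and \emph{second-order critical} if also $D^2F_I(y)\preceq0$.

A \emph{rounding map} is a measurable function $r\colon\MM\to\Delta([q])$. We write $\val_I(r\circ y)$ for the expected value obtained by labeling each $v$ independently according to $r(y_v)$. A \emph{rounding scheme} is a random rounding map whose law depends on neither $I$ nor $y$.
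\end{definition}

The rank-two program of~\cite{BMZ02,BBV16} is the case where $\MM$ is a circle and $g_P(y,y')=\pm\langle y,y'\rangle$. Rounding by a random hyperplane is a rounding scheme. The condition on superlevel sets ensures that $F_I$ has a maximizer, and it is automatic when $\MM$ is compact.

\subsection{The Burer--Monteiro Approach}

Let $\MM_p$ be the affine space of $q\times(p+1)$ matrices with column sums $(1,0,\dots,0)$. Stacking the states of all variables gives a matrix $Q=[\,w\ \ B\,]$. Then $X=QQ^T=ww^T+BB^T$ has rank at most $p+1$ and satisfies $X\succeq ww^T$. We penalize the remaining constraints of~\eqref{eq:sdp} and eliminate the local distributions. For $\eta>0$, set
\begin{equation}\label{eq:h}
h_P(Z)=\max_{\mu\in\Delta([q]^k)}\Big\{\mu(P)+\eta H(\mu)-\frac1{2\eta}\|Z-G(\mu)\|^2\Big\},
\end{equation}
where the entropy serves to make $h_P$ smooth. The low-rank problem is
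\begin{equation}\label{eq:bm}
\max_{Q\in\MM_p^V}\ \EE_C\,h_P\big(Q_CQ_C^T\big).
\end{equation}
It is a smooth relaxation in the sense of Definition~\ref{def:relax}.

\begin{theorem}\label{thm:bm}
Let $\varepsilon\in(0,1)$, and take
\[
\theta=\frac\varepsilon4,\qquad \delta=\frac{\theta}{3k^2q^2},\qquad \eta=\frac{\theta\delta^2}{8},\qquad p\ge\frac{576\,k^6q^4}{\theta^4}.
\]
There is a finite set $\calR$ of rounding maps, depending only on $q,k,\varepsilon,p$, such that for every instance $I$, all second-order critical points $Q$ of~\eqref{eq:bm} satisfy
\[
\max_{r\in\calR}\ \val_I(r\circ Q)\ \ge\ \Ssdp\big(\sdp(I)-\varepsilon\big)-\varepsilon .
\]
\end{theorem}
\begin{proof}
These parameters give $p\ge8kq$, $\eta k\log q\le\theta$ and $8k^2/(\eta p)\le\theta$. Lemma~\ref{lem:socp} then yields $\EE_C\mu_C(P)\ge\sdp(I)-2\theta$ and $\EE_Ce_C^2\le4\eta(1+2\theta)\le\theta\delta^2$. Lemma~\ref{lem:fold} gives the claim.
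\end{proof}

Thus a rank independent of the instance retains the guarantee of Raghavendra's algorithm. The next theorem shows that no other smooth relaxation improves on it. The same instance works against all of them.

\begin{theorem}\label{thm:converse}
For every $c\le1$ and $\varepsilon>0$ there is an instance $I'$ with $\opt(I')\ge c$ on which every smooth relaxation has a second-order critical point $y'$ satisfying
\[
\val_{I'}(r\circ y')\le\Ssdp(c)+\varepsilon\qquad\text{for all rounding maps }r.
\]
On each manifold $\MM$, for an open and dense set of couplings (in the topology of $C^2$ convergence on compact sets), $y'$ can be taken to be a local maximum with negative definite Hessian.
\end{theorem}
\begin{proof}
Choose $I$ with $\sdp(I)\ge c$ and $\opt(I)\le\Ssdp(c)+\varepsilon$, and apply Lemma~\ref{lem:lift} to a maximizer $y$ of $F_I$.

By the same lemma, the last claim holds whenever $F_I$ has a local maximum with negative definite Hessian. This is an open condition on the couplings. For density, take a smooth compactly supported $\psi\ge0$ on $\MM$ which vanishes with positive definite Hessian at each of the finitely many states $y_v$. Subtract from each coupling a small positive multiple of the sum of $\psi$ over its $k$ arguments. Then $y$ remains a maximizer and its Hessian becomes negative definite.
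\end{proof}

To combine the two theorems, define for $d\in\{1,2\}$ the best guarantee available at critical points of order $d$:
\[
L_d(c)=\sup\ \inf\big\{\EE_r\val_I(r\circ y)\ :\ \opt(I)\ge c,\ \ y\text{ critical of order }d\text{ for }F_I\big\},
\]
where the supremum is over all smooth relaxations and rounding schemes.

\begin{theorem}\label{thm:equal}
For every $\Gamma$ and every $c<1$,
\[
L_1(c)=\Slp(c)\qquad\text{and}\qquad L_2(c)=\Ssdp(c).
\]
\end{theorem}
\begin{proof}
Both upper bounds follow from Lemma~\ref{lem:lift}, as in the proof of Theorem~\ref{thm:converse}.

For the lower bound on $L_2$, use Theorem~\ref{thm:bm} and put $s=\Ssdp(c-\varepsilon)-\varepsilon$. Consider the vectors $(\val_I(r\circ Q))_{r\in\calR}$ with $\opt(I)\ge c$ and $Q$ second-order critical. They form a convex set, by weighted disjoint unions. This set misses the open orthant in which all coordinates are less than $s$. A separating hyperplane gives a probability distribution on $\calR$ under which all these vectors have mean at least $s$. This is the required scheme. Now let $\varepsilon\to0$.

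For $L_1$, take $\MM=\MM_0$ and
\[
g_P(w_C)=\max_\mu\Big\{\mu(P)+\eta H(\mu)-\frac1{2\eta}\|w_C-T\mu\|^2\Big\},
\]
with $\theta,\delta,\eta$ as in Theorem~\ref{thm:bm}. The objective is smooth and concave, so every critical point has value at least $\lp(I)$. The maximizers $\mu_C$ therefore satisfy $\EE_C\mu_C(P)\ge\lp(I)-\theta$ and $\EE_C\|w_C-T\mu_C\|^2\le\theta\delta^2$. Apply the LP case of Lemma~\ref{lem:fold} and separate as before.
\end{proof}

\begin{remark}[Rounding]
Some restriction on rounding is needed in an unconditional converse, since an arbitrary procedure could discard $y$ and solve the instance by enumeration. Ours is that variables in the same state are treated alike. Theorem~\ref{thm:converse} still allows $r$ to be chosen after seeing the instance and the critical point. In the other direction, the size of $\calR$ in Theorem~\ref{thm:bm} is a very large constant, as in~\cite{RS09}.
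\end{remark}

\subsection{Satisfiable instances}

Suppose now that each payoff is the indicator of a nonempty relation $R\subseteq[q]^k$, and identify the two. Recall that $\Gamma$ has \emph{bounded width} if satisfiability is decided by propagating constraints among sets of variables of bounded size~\cite{BK14}. Examples are 2-SAT, Horn-SAT, and synchronization over any finite group. Three-coloring and parity constraints on three bits do not have bounded width.

We use $p=2$, that is, rank three. When $q=2$ we use $p=1$, that is, rank two. A state is a matrix $y=[\,w\ \ B\,]$, where $w$ is a positive probability vector on $[q]$ and $B\in\RR^{q\times p}$ is arbitrary. For $A\subseteq[q]$, the sums $B(A)$ and $y(A)$ are taken over rows. The first column will be close to an LP solution, and the other columns will break its ties.

The objective has two parameters $\Lambda,\kappa>0$. Consistency within a constraint is measured by
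\begin{equation}\label{eq:Phi}
\Phi_R=\min_{\mu,\nu}\ \sum_{a\in R}\Big(\frac{\|\nu_a\|^2}{\mu_a}-\log\mu_a\Big)+\Lambda\Big(\|w_C-T\mu\|^2+\|B_C-T\nu\|^2\Big).
\end{equation}
Here $\mu$ ranges over positive probability vectors on $R$, each $\nu_a$ ranges over $\RR^p$, and $T\nu=\sum_a\chi(a)\nu_a^T$. With $\langle x\rangle=\sqrt{\|x\|^2+\kappa^2}$, ties are penalized by
\[
\varphi(\omega,x)=
\begin{cases}
\|x\|^2-4\langle x\rangle+\omega\log\big(1+\langle x\rangle^{-2}\big)&\text{if }p=2,\\
x^2-2\langle x\rangle&\text{if }p=1.
\end{cases}
\]
The couplings are
\begin{equation}\label{eq:rank3}
g_R=-\Phi_R-\sum_{i=1}^kU(y_{v_i}),\qquad
U(y)=-\sum_{c\in[q]}\log w(c)+\sum_{A,A'}\varphi\big(w(A\cup A'),\,B(A)-B(A')\big),
\end{equation}
where the last sum is over pairs of disjoint nonempty subsets of $[q]$.

\begin{theorem}\label{thm:exact}
Let $\Gamma$ be a finite set of nonempty relations.
\begin{enumerate}
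\item[(a)] Suppose $\Gamma$ has bounded width. For every $\varepsilon\in(0,1)$ there are $\Lambda,\kappa$ and a rounding scheme such that, on every satisfiable instance, all second-order critical points $y$ of the relaxation~\eqref{eq:rank3} satisfy $\EE_r\val_I(r\circ y)\ge1-\varepsilon$.
\item[(b)] Suppose $\Gamma$ does not have bounded width. There are $\varepsilon_0>0$ and a satisfiable instance on which every smooth relaxation has a second-order critical point where all rounding maps have value at most $1-\varepsilon_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:energy} and~\ref{lem:round}. For (b), Fact~\ref{fact:tz} provides an instance with $\sdp(I)=1$ and $\opt(I)<1$, to which we apply Lemma~\ref{lem:lift}.
\end{proof}

In case (a), on an instance with $m$ equally weighted constraints, the rounding satisfies \emph{all} of them with probability at least $1-m\varepsilon$. Exact solutions are thus obtained at rank three by letting $\Lambda$ and $\kappa$ depend on $m$. The values of $\Lambda$ and $1/\kappa$ in our proof can be very large, and we make no claim about running time.

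\section{Proof of the main results}

\subsection{Approximate solutions}

We first show that second-order critical points nearly solve~\eqref{eq:sdp}. Moving $X$ toward an optimal solution would raise its rank. We imitate this motion on average by perturbing a random column of $B$. The error is proportional to the squared norm of that column, which is of order $1/p$.

\begin{lemma}\label{lem:socp}
Let $p\ge8kq$, let $Q$ be a second-order critical point of~\eqref{eq:bm}, and let $X=QQ^T$. Let $\mu_C$ attain the maximum defining $h_P(X_C)$, and put $e_C=\|X_C-G(\mu_C)\|$. Then
\[
\EE_C\,\mu_C(P)-\frac1{4\eta}\EE_C\,e_C^2\ \ge\ \sdp(I)-\eta k\log q-\frac{8k^2}{\eta p}.
\]
\end{lemma}
\begin{proof}
The maximizer in~\eqref{eq:h} is unique and positive, and the Hessian in $\mu$ is negative definite. So $h_P$ is smooth by the implicit function theorem. It is concave, being a partial maximum of a jointly concave function. Also $h_P(Z)+\|Z\|^2/(2\eta)$ is a maximum of affine functions, so
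\begin{equation}\label{eq:curv}
D^2h_P[E,E]\ge-\|E\|^2/\eta\qquad\text{for all symmetric }E.
\end{equation}

Let $(w^*,X^*,\mu^*)$ be optimal for~\eqref{eq:sdp}, and define
\[
\Sigma=(X^*-w^*w^{*T})+(w^*-w)(w^*-w)^T\succeq0 .
\]
The entries of each diagonal block of $\Sigma$ sum to zero. Hence a centered Gaussian vector $\xi$ with covariance $\Sigma$ sums to zero on each block. Independently, let $u$ be a uniformly random standard basis vector of $\RR^p$. The directions
\[
V_0=[\,w^*-w\ \ \ {-B/2}\,],\qquad V_1=[\,0\ \ \ \xi u^T\,]
\]
are tangent to $\MM_p^V$, and expanding gives
\begin{equation}\label{eq:imitate}
QV_0^T+V_0Q^T+\EE\,V_1V_1^T=X^*-X .
\end{equation}
Moreover $QV_1^T=Bu\xi^T$, so $\EE\|(QV_1^T+V_1Q^T)_C\|^2\le\frac4p\|B_C\|^2\trace\Sigma_C$. The two optimality conditions, together with \eqref{eq:curv} and~\eqref{eq:imitate}, give
\begin{align*}
0&\ge DF_I[V_0]+\tfrac12\EE\,D^2F_I[V_1,V_1]\\
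&\ge\EE_C\Big[\big\langle\nabla h_P(X_C),X_C^*-X_C\big\rangle-\frac2{\eta p}\|B_C\|^2\trace\Sigma_C\Big].
\end{align*}
By concavity, the inner product is at least
\[
h_P(X_C^*)-h_P(X_C)\ \ge\ \mu_C^*(P)-\mu_C(P)-\eta k\log q+\frac{e_C^2}{2\eta}.
\]

It remains to bound the error term. Since $\trace X_C^*=k$ and $\|w_C^*\|^2\le k$,
\[
\trace\Sigma_C=k-2\langle w_C^*,w_C\rangle+\|w_C\|^2\le2(k+\|w_C\|^2).
\]
Also $\|w_C\|^2+\|B_C\|^2=\trace X_C\le k+\sqrt{kq}\,e_C$. Therefore
\[
\|B_C\|^2\trace\Sigma_C\le\tfrac12(k+\trace X_C)^2\le4k^2+kq\,e_C^2 .
\]
The claim follows because $2kq/p\le1/4$.
\end{proof}

Exact criticality is not essential here. Suppose the gradient norm and the largest Hessian eigenvalue are at most $\varepsilon'$, in the metric $\EE_C\|\cdot_C\|^2$. Then the same computation loses an additional $O(\varepsilon'(kq+\EE_Ce_C^2))$, so the required tolerance does not depend on the size of the instance.

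To round, we merge variables with nearly equal states. The result is an instance of bounded size, to which the definition of the integrality gap applies.

\begin{lemma}\label{lem:fold}
Let $\theta\in(0,1/4]$, $\delta=\theta/(3k^2q^2)$ and $p\ge0$. There is a finite set $\calR$ of rounding maps on $\MM_p$ with the following property. Suppose $Q\in\MM_p^V$ and distributions $\mu_C$ satisfy $\EE_C\mu_C(P)\ge c$ and $\EE_Ce_C^2\le\theta\delta^2$, where $e_C=\|Q_CQ_C^T-G(\mu_C)\|$. Then
\[
\max_{r\in\calR}\val_I(r\circ Q)\ge\Ssdp(c-2\theta)-2\theta .
\]
The same holds with $\Slp$ in place of $\Ssdp$ if $p=0$ and $e_C=\|w_C-T\mu_C\|$.
\end{lemma}
\begin{proof}
Call $C$ good if $e_C\le\delta$. By Markov's inequality, good constraints have total weight at least $1-\theta$. Their variables have states in the compact set $\{y\in\MM_p:\|y\|^2\le2\}$. Choose a finite net $\calN$ of this set so fine that replacing each such state $y$ by its nearest net point $\hat y$ changes $e_C$ by at most $\delta$. Let $N\ge k^2/\theta$ be an integer. Take for $\calR$ all maps that depend only on $\hat y$ and whose probabilities are multiples of $1/N$.

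Define an instance $\hat I$ with variables in $\calN\times[N]$. To draw a constraint, draw $C$ conditioned on being good, draw distinct $t_1,\dots,t_k\in[N]$ uniformly, and apply $P$ to $(\hat y_{v_1},t_1),\dots,(\hat y_{v_k},t_k)$. Give the variable $(\hat y,t)$ the state $\hat y$, and keep the distribution $\mu_C$. All errors are now at most $2\delta$, and the mean of $\mu_C(P)$ is at least $c-\theta$. Lemma~\ref{lem:repair} gives $\sdp(\hat I)\ge c-2\theta$, so $\opt(\hat I)\ge\Ssdp(c-2\theta)$.

Extend an optimal assignment of $\hat I$ arbitrarily to $\calN\times[N]$, and let $r(y)$ be the empirical distribution of its labels on the $N$ copies of $\hat y$. Rounding a constraint of $I$ by $r$ amounts to drawing $t_1,\dots,t_k$ independently. They are distinct with probability at least $1-\theta$. Hence
\[
\val_I(r\circ Q)\ge(1-\theta)^2\opt(\hat I)\ge\opt(\hat I)-2\theta .
\]
The LP case is identical.
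\end{proof}

\subsection{Lifting critical points}

We now turn a solution of the SDP into a true assignment of a larger instance. Derivatives of order at most two do not detect this assignment.

\begin{lemma}\label{lem:lift}
For every instance $I$ there is an instance $I'$ with $\opt(I')\ge\sdp(I)$ and the following property. For any smooth relaxation, each $y\in\MM^V$ determines a point $y'$ for $I'$ such that:
\begin{enumerate}
\item[(i)] $\val_{I'}(r\circ y')\le\opt(I)$ for every rounding map $r$;
\item[(ii)] if $y$ is first-order critical, so is $y'$;
\item[(iii)] if in addition $D^2F_I(y)$ is negative semidefinite, or negative definite, so is $D^2F_{I'}(y')$.
\end{enumerate}
There is also an instance $I'$ with $\opt(I')\ge\lp(I)$ satisfying (i) and (ii).
\end{lemma}
\begin{proof}
Let $(w,X,\mu)$ be optimal for~\eqref{eq:sdp}. The variables of $I'$ are the pairs $(v,c)$ with $w_v(c)>0$. To draw a constraint of $I'$, draw $C=(P;v_1,\dots,v_k)$, draw $a\sim\mu_C$, and apply $P$ to $(v_1,a_1),\dots,(v_k,a_k)$. The assignment $(v,c)\mapsto c$ has value $\EE_C\mu_C(P)=\sdp(I)$.

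Set $y'_{(v,c)}=y_v$. Each constraint of $I'$ sees the same states as the constraint it came from. Thus $\val_{I'}(r\circ y')=\val_I(r\circ y)\le\opt(I)$, which is (i).

Fix a chart around each $y_v$ and use it for all copies of $v$. Let $u=(u_{v,c})$ be a tangent vector at $y'$, with $u_{v,c}=0$ when $w_v(c)=0$. Since $X\succeq ww^T$, there is a Gaussian vector $\xi$ with $\EE\xi=w$ and $\EE\xi\xi^T=X$. Define a random tangent vector at $y$ by
\[
\bar u_v=\sum_{c\in[q]}\xi_v(c)\,u_{v,c}.
\]
For each $C$, the constraints of~\eqref{eq:sdp} say that $\xi_C$ has the same first and second moments as $\chi(a)$ with $a\sim\mu_C$. Consequently $(\bar u_{v_1},\dots,\bar u_{v_k})$ has the same first and second moments as $(u_{v_1,a_1},\dots,u_{v_k,a_k})$. Applying $Dg_P$ and $D^2g_P$ and averaging over $C$, we obtain
\[
DF_{I'}(y')[u]=\EE\,DF_I(y)[\bar u],\qquad D^2F_{I'}(y')[u,u]=\EE\,D^2F_I(y)[\bar u,\bar u].
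\]
This proves (ii) and the semidefinite case of (iii). The definite case follows because $\EE\|\bar u\|^2=\sum_{v,c}w_v(c)\|u_{v,c}\|^2>0$ for $u\ne0$.

Starting from an optimal LP solution, the same construction gives (i), and the first identity holds with $\xi=w$.
\end{proof}

As an illustration, Max-Cut on a triangle has optimum $2/3$ and an SDP solution of value $3/4$. Its lift is a weighted graph on six vertices with a cut of value $3/4$. On this graph, every smooth relaxation has a second-order critical point that rounds to at most $2/3$.

\subsection{Satisfiable instances}

We again test the optimality conditions along directions built from a solution, this time a satisfying assignment. The resulting bound is independent of $\Lambda$ and $\kappa$, which lets us choose these parameters last. Define
\[
\beta(\omega,x)=\begin{cases}\omega\log(1+\langle x\rangle^{-2})&\text{if }p=2,\\ \kappa^2\langle x\rangle^{-3}&\text{if }p=1.\end{cases}
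\]
For a constraint $C$, let $(\mu,\nu)$ be the minimizer in~\eqref{eq:Phi}, write $y_i=[\,w_i\ \ B_i\,]$ for the state of $v_i$, and put $e^2=\|w_C-T\mu\|^2+\|B_C-T\nu\|^2$. Consider the nonnegative quantity
\[
W_C=\sum_{a\in R}\frac{\|\nu_a\|^2}{\mu_a}+2\Lambda e^2+\sum_{i=1}^k\sum_{A,A'}\beta\big(w_i(A\cup A'),\,B_i(A)-B_i(A')\big).
\]

\begin{lemma}\label{lem:energy}
For all $\Lambda,\kappa>0$, the couplings~\eqref{eq:rank3} define a smooth relaxation. On a satisfiable instance, every second-order critical point satisfies
\[
\EE_C\,W_C\le K,\qquad\text{where }K=q^k+k(q+6\cdot3^q).
\]
\end{lemma}
\begin{proof}
Let $\Psi$ be the function minimized in~\eqref{eq:Phi}. In the variables $(\mu,\nu)$ it has compact sublevel sets and a positive definite Hessian, so $\Phi_R$ is smooth. Both $\Phi_R$ and $U$ are bounded below. Furthermore $\Phi_R\to\infty$ as $\|B_C\|\to\infty$, and $U\to\infty$ as $w$ approaches the boundary of the simplex. Hence $g_R$ has compact superlevel sets.

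Let $z$ be a satisfying assignment, let $\chi\in\{0,1\}^{V\times[q]}$ be its indicator vector, and let $u_1,\dots,u_p$ be the standard basis of $\RR^p$. Define
\[
\LL f=Df[V_0]+\frac1{2p}\sum_{l=1}^pD^2f[V_l,V_l],\qquad V_0=[\,\chi-w\ \ \ {-B}\,],\quad V_l=[\,0\ \ \ \chi u_l^T\,].
\]
At a second-order critical point, $\LL F_I\le0$. It therefore suffices to prove that $\LL(-g_R)\le K-W_C$ for each constraint.

\emph{The consistency term.} Let $a^*\in R$ be the restriction of $z$ to $C$, and let $\1_{a^*}$ be the point mass there. Extend the directions to $(\mu,\nu)$ by giving $V_0$ the components $(\1_{a^*}-\mu,\,-\nu)$ and $V_l$ the components $(0,\,\1_{a^*}u_l^T)$. The function $\Psi-\Phi_R$ is nonnegative and vanishes at the minimizer, so $\LL\Phi_R\le\LL\Psi$ there.

Since $T\1_{a^*}=\chi_C$, the residuals $w_C-T\mu$ and $B_C-T\nu$ are constant along each $V_l$, $l\ge1$, and their derivatives along $V_0$ are their negatives. Thus $\LL e^2=-2e^2$. Writing $\iota=\1_{a^*}(a)$, we also have
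\[
\LL\Big(\frac{\|\nu_a\|^2}{\mu_a}-\log\mu_a\Big)
=\frac{\iota-2\|\nu_a\|^2}{\mu_a}-(\iota-\mu_a)\Big(\frac{\|\nu_a\|^2}{\mu_a^2}+\frac1{\mu_a}\Big)
\le1-\frac{\|\nu_a\|^2}{\mu_a}.
\]
So $\LL\Phi_R\le q^k-\sum_a\|\nu_a\|^2/\mu_a-2\Lambda e^2$.

\emph{The single-variable terms.} We have $\LL(-\sum_c\log w(c))\le q$. Fix $A,A'$, and put $\omega=w(A\cup A')\in(0,1]$ and $x=B(A)-B(A')$. Now let $\iota\in\{0,1\}$ indicate whether the label given by $z$ lies in $A\cup A'$. On functions of $(\omega,x)$,
\[
\LL=(\iota-\omega)\partial_\omega-x\cdot\nabla_x+\frac{\iota}{2p}\Delta_x ,
\]
where $\Delta_x$ is the Laplacian. We claim that $\LL\varphi\le6-\beta$.

Suppose $p=2$, and let $\ell(x)=\log(1+\langle x\rangle^{-2})$. In the plane, $\Delta_x\log(t+\|x\|^2)=4t/(t+\|x\|^2)^2$. It follows that $\Delta_x\ell\le4$. Direct differentiation gives $-x\cdot\nabla\ell\le2$ and $\Delta_x\langle x\rangle\ge\langle x\rangle^{-1}$. Finally $\langle x\rangle^{-1}\ge\ell$, because $\log(1+t^2)\le t$ for $t\ge0$. Hence
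\[
\LL(\omega\ell)\le(\iota-\omega)\ell+3,\qquad
\LL(-4\langle x\rangle)\le4\|x\|-\iota\ell,\qquad
\LL\|x\|^2\le1-2\|x\|^2 .
\]
Adding these and using $4t-2t^2\le2$ proves the claim.

Suppose $p=1$. Then $q=2$, so $A\cup A'=[q]$ and $\iota=1$. The second derivative of $\langle x\rangle$ is $\beta$, and so $\LL\varphi\le1-2x^2+2|x|-\beta\le6-\beta$.

There are at most $3^q$ pairs $A,A'$. Summing all terms concludes the proof.
\end{proof}

The rounding extracts a discrete object from each state. A \emph{type} is a pair $(D,\rho)$, where $D\subseteq[q]$ is nonempty and $\rho$ is an injective map from the subsets of $D$ to $\ZZ^{p+1}$, ordered lexicographically. Types $(D_1,\rho_1),\dots,(D_k,\rho_k)$ are \emph{admissible} for $R$ if there is $R'\subseteq R$ with the following two properties.
\begin{itemize}
\item The projection of $R'$ on coordinate $i$ is $D_i$, for every $i$.
\item For all $i,j$ and $A\subseteq D_i$, the set $A^+=\{a_j:a\in R',\ a_i\in A\}$ satisfies $\rho_j(A^+)\ge\rho_i(A)$. The inequality is strict unless
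\begin{equation}\label{eq:tight}
\{a\in R':a_i\in A\}=\{a\in R':a_j\in A^+\}.
\end{equation}
\end{itemize}
If $\Gamma$ has bounded width, Lemma~\ref{lem:types} provides one labeling $\lambda$ of all types that sends every tuple admissible for $R$ into $R$. This is the only use of bounded width in Theorem~\ref{thm:exact}(a).

\begin{lemma}\label{lem:round}
Suppose $\Gamma$ has bounded width, and let $\varepsilon\in(0,1)$. There are $\Lambda,\kappa$ and a rounding scheme such that $\EE_CW_C\le K$ implies $\EE_r\val_I(r\circ y)\ge1-\varepsilon$.
\end{lemma}
\begin{proof}
\emph{Parameters.} Let $\theta=\varepsilon/(2+12k^22^q)$ and $J=\lceil q^k/\theta\rceil$. Starting from $s_1=1$, for $n=1,\dots,J$ choose $h_n\in(0,s_n/2]$ as specified below, and set
\[
s_{n+1}=\frac{\theta^3h_n^2}{Kq^k}.
\]
If $p=2$, take $h_n$ so small that $\frac{s_n}2\log\big(1+\frac1{5h_n^2}\big)>K/\theta$, and at the end set $\kappa=h_J$. If $p=1$, set $\kappa=\theta/(3K)$ and $h_n=\min(s_n,\kappa)/2$. In both cases $s_n$ and $h_n$ are decreasing, and for all $n\le J$,
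\begin{equation}\label{eq:tie}
\omega\ge s_n/2\ \text{ and }\ \|x\|\le2h_n\quad\Longrightarrow\quad\beta(\omega,x)>K/\theta .
\end{equation}
Finally, let $\Lambda=qK/(\theta^3h_J^2)$.

\emph{The scheme.} Draw $n\in[J]$ and $\zeta\in[0,1]^{p+1}$ uniformly and independently, and write $s=s_n$, $h=h_n$. To a state $y=[\,w\ \ B\,]$ associate
\[
D=\{c:w(c)\ge s/2\},\qquad \rho(A)=\lfloor y(A)/h+\zeta\rfloor\quad(A\subseteq D),
\]
where the floor is taken entrywise. Output $\lambda(D,\rho)$ if this pair is a type, and the label $1$ otherwise.

\emph{Analysis.} Draw a constraint $C$. With probability at least $1-\theta$, we have $W_C\le K/\theta$. With probability at least $1-\theta$, no $\mu_a$ lies in $[s_{n+1},s_n)$, since these $J$ intervals are disjoint. Assume both events, and let $R'=\{a\in R:\mu_a\ge s\}$.

The tuples outside $R'$ have total $\mu$-mass at most $q^ks_{n+1}=\theta^3h^2/K\le\theta h$. By Cauchy--Schwarz,
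\[
\sum_{a\in R\setminus R'}\|\nu_a\|\le\sqrt{W_C\cdot\theta^3h^2/K}\le\theta h .
\]
The choice of $\Lambda$ gives $\sqrt q\,e\le\theta h$. So for all $i$ and all $A\subseteq[q]$,
\begin{equation}\label{eq:close}
\Big\|\,y_i(A)-\sum_{a\in R':\,a_i\in A}(\mu_a,\nu_a)\Big\|_\infty\le2\theta h .
\end{equation}
Since $2\theta h\le s/4$, the set $D_i$ is exactly the projection of $R'$ on coordinate $i$. It is nonempty because $\mu(R')\ge1-\theta h>0$.

Next we check that $\rho_i$ is injective. If $A\subsetneq A'\subseteq D_i$, then $w_i(A')-w_i(A)\ge s/2\ge h$. If neither of $A,A'\subseteq D_i$ contains the other, apply~\eqref{eq:tie} to $A\setminus A'$ and $A'\setminus A$. Since $W_C\le K/\theta$, this gives $\|B_i(A)-B_i(A')\|>2h$. In both cases some coordinates of $y_i(A)$ and $y_i(A')$ differ by at least $h$, so $\rho_i(A)\ne\rho_i(A')$.

Finally, fix $i,j$ and $A\subseteq D_i$. The left side of~\eqref{eq:tight} is always contained in the right side. If the inclusion is strict, then~\eqref{eq:close} gives
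\[
w_j(A^+)-w_i(A)\ge s-4\theta h\ge h,
\]
and so $\rho_j(A^+)>\rho_i(A)$. If the two sides are equal, then $y_j(A^+)$ and $y_i(A)$ differ by at most $4\theta h$ in each of at most three coordinates. In that case $\rho_j(A^+)=\rho_i(A)$, except with probability at most $12\theta$ over $\zeta$.

There are at most $k^22^q$ choices of $i,j,A$. Hence the states of $C$ give admissible types with probability at least $1-(2+12k^22^q)\theta=1-\varepsilon$, and then $C$ is satisfied.
\end{proof}

\appendix
\section{Some technical steps}

\subsection{Repairing a nearly feasible solution}

\begin{lemma}\label{lem:repair}
Let $\theta\in(0,1)$ and $\delta=\theta/(3k^2q^2)$. Suppose $Q\in\MM_p^V$ and $\|Q_CQ_C^T-G(\mu_C)\|\le2\delta$ for every $C$. Then $\sdp(I)\ge\EE_C\mu_C(P)-\theta$. If instead $\|w_C-T\mu_C\|\le2\delta$ for every $C$, the same bound holds for $\lp(I)$.
\end{lemma}
\begin{proof}
Let $X=QQ^T$. The column sums in the definition of $\MM_p$ imply $X_{uv}\1=w_u$ for all variables $u,v$. Fix $C$, let $E_{ij}$ be the $q\times q$ blocks of $X_C-G(\mu_C)$, and let $E_i$ be the blocks of $w_C-T\mu_C$. Then $E_{ij}\1=E_i$ and $\1^TE_i=0$. The entries of $E_{ij}$ are at most $2\delta$ in absolute value, and those of $E_i$ are at most $2q\delta$. Define
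\[
\nu_C(a)=q^{-k}\Big(q^2\sum_{i<j}E_{ij}(a_i,a_j)-(k-2)\,q\sum_iE_i(a_i)\Big).
\]
Summing out all but two coordinates shows that this signed measure has pair marginals $E_{ij}$. It therefore has single marginals $E_i$ and total mass zero. Moreover $|\nu_C(a)|\le3k^2q^2\delta\,q^{-k}=\theta q^{-k}$. Hence
\[
\mu_C'=(1-\theta)(\mu_C+\nu_C)+\theta q^{-k}\1
\]
is a probability distribution with $\mu_C'\ge(1-\theta)\mu_C$, so that $\mu'_C(P)\ge\mu_C(P)-\theta$.

Let $\bar w$ be the vector with all entries $1/q$, and let $\Pi$ be the orthogonal projector onto $\1^\perp$ in $\RR^q$. The moments of each $\mu_C'$ are the corresponding blocks of
\[
w'=(1-\theta)w+\theta\bar w,\qquad X'=(1-\theta)X+\theta\bar w\bar w^T+Z,
\]
where $Z$ is block diagonal with blocks $Z_v=(1-\theta)(\diag(w_v)-X_{vv})+\frac\theta q\Pi$.

If $v$ occupies position $i$ of some constraint, then $\diag(w_v)-X_{vv}=\diag(E_i)-E_{ii}$. This symmetric matrix annihilates $\1$ and has operator norm at most $4q\delta\le\theta/q$. Thus $Z\succeq0$, and
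\[
X'\succeq(1-\theta)ww^T+\theta\bar w\bar w^T\succeq w'w'^T .
\]
So $(w',X',\mu')$ is feasible for~\eqref{eq:sdp}. For the LP, use $\nu_C(a)=q^{1-k}\sum_iE_i(a_i)$ and omit $X'$.
\end{proof}

\subsection{Facts about bounded width}

We recall some terminology. A \emph{polymorphism} of $\Gamma$ is an operation on the alphabet which, applied coordinatewise, preserves every relation of $\Gamma$. It is \emph{idempotent} if $f(c,\dots,c)=c$ for all $c$. A set of relations is a \emph{core} if all its unary polymorphisms are bijections. Every $\Gamma$ has a unary polymorphism $\gamma$ such that the restriction $\Gamma_0$ of $\Gamma$ to the image of $\gamma$ is a core. If $\Gamma$ has bounded width, so does $\Gamma_0$.

A \emph{system} has finitely many variables $x$ with nonempty domains $D_x$, and finitely many constraints. Each constraint is a tuple $(x_1,\dots,x_k)$ of distinct variables with a relation $R'$ whose projection on coordinate $i$ is $D_{x_i}$. A \emph{step} is a constraint together with two positions $i,j$. It leads from $x_i$ to $x_j$ and sends $A\subseteq D_{x_i}$ to $\{a_j:a\in R',\,a_i\in A\}$. A \emph{pattern} $\pi$ is a sequence of consecutive steps. Concatenation is written additively, and $A+\pi$ is the image of $A$ under $\pi$. The system is \emph{$jpq$-consistent} if, for all patterns $\pi,\pi'$ from a variable $x$ to itself and all $c\in D_x$, there is $N$ with
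\begin{equation}\label{eq:pq}
c\in\{c\}+N(\pi+\pi')+\pi .
\end{equation}

We use two published results.

\begin{fact}[Kozik~\cite{Koz21}]\label{fact:kozik}
Let $\Gamma_0$ be a core of bounded width. Every $jpq$-consistent system whose domains and relations are preserved by the idempotent polymorphisms of $\Gamma_0$ has a solution.
\end{fact}

\begin{fact}[Thapper and \v{Z}ivn\'y~\cite{TZ18}]\label{fact:tz}
If $\Gamma$ does not have bounded width, then some unsatisfiable instance has $\sdp(I)=1$.
\end{fact}

The second result is proved in~\cite{TZ18} for a linear number of levels of the Lasserre hierarchy. Should the instance repeat a variable within a constraint, replace each variable by $kq$ copies and impose each constraint on all choices of distinct copies. Giving all copies the moments of the original keeps the SDP value at $1$. The new instance is still unsatisfiable: from a solution, we would solve the original by giving each variable a label held by at least $k$ of its copies.

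\begin{lemma}\label{lem:types}
If $\Gamma$ has bounded width, there is a map $\lambda$ from types to $[q]$ such that $(\lambda(\tau_1),\dots,\lambda(\tau_k))\in R$ whenever $\tau_1,\dots,\tau_k$ are admissible for $R\in\Gamma$.
\end{lemma}
\begin{proof}
By compactness of the space of labelings, it suffices to treat a finite set of types. Form a system with variables $(\tau,t)$, $t\in[kq]$, whose domains are those of their types. For every $R\in\Gamma$, every tuple admissible for $R$ with witness $R'$, and all distinct $t_1,\dots,t_k$, impose $R'$ on $(\tau_1,t_1),\dots,(\tau_k,t_k)$.

We first prove~\eqref{eq:pq} with $N$ independent of $c$. Let $\sigma=\pi+\pi'$. The binary relations on $D_x$ form a finite semigroup, so we can choose $N\ge1$ such that $N\sigma$ and $2N\sigma$ define the same relation. Let $A=\{c\}+N\sigma$. This set is nonempty, and $A+N\sigma=A$.

Follow the images of $A$ along $N\sigma$. Their $\rho$-values never decrease and return to the initial value, so they are all equal. Injectivity of $\rho$ at $x$ gives $A+\pi=A$. Moreover~\eqref{eq:tight} holds at every step, so any walk of labels along $N\sigma$ that ends in $A$ must start in $A$. By the definition of $A$, one such walk starts at $c$. Hence $c\in A=A+\pi$, which is~\eqref{eq:pq}.

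Now apply $\gamma$ to all domains and relations, and close the images under the idempotent polymorphisms of $\Gamma_0$. The new relations project onto the new domains, and each is still contained in its relation $R\in\Gamma$. Every element of a new domain has the form $f(\gamma(c_1),\dots,\gamma(c_m))$ for such a polymorphism $f$ and labels $c_l\in D_x$. Applying $\gamma$ and then $f$ to closed walks of $c_1,\dots,c_m$ along $N\sigma+\pi$ gives a closed walk for this element. So the new system is $jpq$-consistent, and it has a solution by Fact~\ref{fact:kozik}.

Let $\lambda(\tau)$ be a label that this solution gives to at least $k$ copies of $\tau$. For an admissible tuple, we can pick distinct $t_1,\dots,t_k$ such that $(\tau_i,t_i)$ has the label $\lambda(\tau_i)$. The constraint on these variables shows that $(\lambda(\tau_1),\dots,\lambda(\tau_k))\in R$.
\end{proof}

\end{document}
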